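# Joint inference of gene networks from noisy data: An information-theoretic analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene networks are commonly reconstructed one target gene at a time. We determine what this costs when the regulators are measured with errors. In our model, each of $rN$ targets is a threshold function, with random couplings $\pm1$, of $K$ out of $N$ independent unbiased binary regulators, where $K$ is odd, $K\to\infty$ and $K/N\to0$. Measurements of regulators and targets are flipped with fixed probabilities $\varepsilon_1,\varepsilon_2\in(0,\frac12)$. For every $r$ above a constant depending on these probabilities, we prove that optimal inference jumps from no reconstruction to almost complete reconstruction at
$$M\sim\frac{K\ln(N/K)}{\ln2-h(\varepsilon_2)-h(\varepsilon_1)/r}$$
expression patterns, where $h$ is the binary entropy. For strong regulator noise and large $r$, the best gene-by-gene method needs more patterns by an arbitrarily large factor. We do not give an efficient algorithm reaching the threshold.

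## 1. Introduction

A transcription factor usually controls many genes, and each of them carries a trace of its activity. If the network were known, these traces could be used to correct errors in the measured activity; network component analysis [2] rests on a related idea. The network is, however, the object to be inferred. It is therefore not clear whether this redundancy helps when data are scarce.

Braunstein, Pagnani, Weigt and Zecchina [1] modelled a regulated gene as a diluted perceptron, and found that belief propagation identifies its regulators better than pair correlations do. Their analysis treats each target separately, and they remark that this factorisation may be too simple in the presence of experimental noise. We ask how much can be gained by giving it up.

Earlier work approaches this question from two sides. For a single target, sharp sample thresholds for sparse recovery are well understood [3, 4], and Luneau, Barbier and Macris [5] proved an all-or-nothing transition for sparse perceptrons with Gaussian inputs.

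With many targets and uncertain inputs, the problem becomes one of blind calibration or dictionary learning. For noiseless linear measurements at fixed density, the replica method predicts that optimal inference reaches the bound obtained by counting unknowns [6–8]. Krzakala, Mézard and Zdeborová [6] ask whether such predictions can be proved. Rigorous identifiability results with noise include local ones [9, 10] and global ones for sufficiently small noise [11]. They do not locate a threshold. An algorithm for one-bit data is proposed in [12].

In this paper we prove that the counting bound is the exact threshold in the dilute, one-bit version of the problem, provided that the number of targets per regulator exceeds a constant. We know of no earlier proof of a sharp threshold for a noisy calibration or dictionary-learning model with a number of signals proportional to the number of atoms. The result does not cover the fixed-density linear model of [6].

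Section 2 defines the problem, and Section 3 states the thresholds of the two strategies. Section 4 contains the proofs, which use only textbook probability and information theory, and compares the thresholds. Section 5 lists what remains open.

## 2. The network inference problem

There are $N$ regulators and $L$ targets. Let $\mathcal J_k$ be the set of vectors in $\{0,\pm1\}^N$ with exactly $k$ non-zero entries, called *links*, and put $\mathcal J=\mathcal J_K$ with $K$ odd. The network is an $L\times N$ matrix $J$ whose rows $J_a$ are independent and uniform in $\mathcal J$.

The activities of the regulators in $M$ patterns form an independent uniform matrix $X\in\{\pm1\}^{N\times M}$, with rows $X_i$ and columns $X^\mu$. Target $a$ has the expression profile $F_X(J_a)$, where
$$F_X(g)=\operatorname{sign}(gX)\in\{\pm1\}^M .$$
This is the feasible data generator of [1], with a fixed number of links.

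We observe $\tilde X$, obtained by flipping each entry of $X$ with probability $\varepsilon_1$, and $\tilde Y$, whose row $\tilde Y_a$ is obtained by flipping each entry of $F_X(J_a)$ with probability $\varepsilon_2$. All flips are independent, and $\varepsilon_1,\varepsilon_2\in(0,\frac12)$ are fixed. Entropies are in nats, and
$$\rho_j=1-2\varepsilon_j,\qquad h_1=h(\varepsilon_1),\qquad C=\ln2-h(\varepsilon_2).$$
One coupling vector has entropy $S=\ln|\mathcal J|=K\ln(N/K)+O(K)$. We consider any sequence of parameters with
$$K\to\infty,\qquad K/N\to0,\qquad L/N\to r\in(0,\infty),\qquad S/M\to\lambda\in(0,\infty).\tag{1}$$
Thus a smaller $\lambda$ means more data. Note that $K=o(M)$ and $M=o(N)$.

An estimator predicts a set of links. Its recall $RC$ is the fraction of true links that it predicts. Its precision $PR$ is the fraction of its predictions that are true, and is zero if there are none. We speak of

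- *almost complete reconstruction* if $PR\to1$ and $RC\to1$ in probability, a link being counted only when its sign is correct;
- *no reconstruction* if $PR\cdot RC\to0$ in probability, even when signs are ignored.

## 3. Inference strategies

### 3.1 Gene-by-gene inference

An estimator is *factorised* if it predicts the links of target $a$ from $\tilde X$ and $\tilde Y_a$ alone. This includes correlation ranking and the belief propagation of [1], run with the $N$ regulators as candidate inputs. With $Z$ standard normal and $\Phi$ its distribution function, put
$$\lambda_{\rm fact}=\ln2-\mathbb E\,h\!\left(\varepsilon_2+\rho_2\,\Phi\!\left(\frac{\rho_1Z}{\sqrt{1-\rho_1^2}}\right)\right).$$

**Theorem 1.** *Assume (1). If $\lambda<\lambda_{\rm fact}$, some factorised estimator achieves almost complete reconstruction. If $\lambda>\lambda_{\rm fact}$, every factorised estimator gives no reconstruction.*

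This is a binary-input version of the single-target results [3, 5], and serves as our baseline.

### 3.2 Joint inference

The second strategy draws a pair $(J',X')$ from the posterior distribution of $(J,X)$ given $(\tilde X,\tilde Y)$, and predicts $J'$.

The target measurements carry $LMC$ nats. They have to pay for the network, $LS$ nats, and for the errors in $\tilde X$, $NMh_1$ nats. This count suggests the threshold
$$\lambda_{\rm joint}=C-h_1/r .$$
Our main result is that the count is exact.

**Theorem 2.** *There is $r_0=r_0(\varepsilon_1,\varepsilon_2)$ such that the following holds under (1) for every $r\ge r_0$.*

*(i) If $\lambda<\lambda_{\rm joint}$, the posterior sample achieves almost complete reconstruction.*

*(ii) If $\lambda>\lambda_{\rm joint}$, every estimator gives no reconstruction.*

The difficulty is that about $e^{NMh_1}$ matrices $X'$ are compatible with $\tilde X$. A generic one explains a target by chance with probability about $e^{-(C-\lambda)M}$. We must show that no plausible matrix far from $X$ does better, and then exclude the matrices at small but positive distance from $X$.

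## 4. A statistical analysis of the two strategies

### 4.1 Elementary estimates

We write "whp" for "with probability tending to one", and $d$ for the normalised Hamming distance of vectors or matrices. The tolerance $\xi=\xi_N$ tends to zero sufficiently slowly. To prove that a property holds whp with such a tolerance, it suffices to prove this for each fixed $\xi>0$.

For $g,g'\in\mathcal J$, let $u(g,g')$ be the fraction of the signed links of $g$ that are not signed links of $g'$. This is a metric, and $u\le1-g\cdot g'/K\le2u$.

*Counting.* From $|\mathcal J_k|\le(2eN/k)^k$ and $K=o(M)$ we get, uniformly in $k\le K$ and $t\le1$,
$$|\mathcal J_k|\le e^{(\lambda k/K+o(1))M},\qquad \#\{g':u(g,g')\le t\}\le e^{(\lambda t+o(1))M}.\tag{2}$$
Let $v$ be uniform in $\mathcal J_k$, $k\le K$, possibly conditioned to avoid at most $K$ given indices. For any set $T$ of at most $K$ indices,
$$P(|\operatorname{supp}v\cap T|\ge tK)\le2^K(2K/N)^{tK}=e^{-(\lambda t-o(1))M}.\tag{3}$$

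*One pattern.* Let $x$ be uniform in $\{\pm1\}^N$. Then
$$\mathbb E[x\operatorname{sign}(g\cdot x)]=\omega g,\qquad K\omega^2\to2/\pi .$$
By the bivariate central limit theorem, the signs of $g\cdot x$ and $g'\cdot x$ differ with probability $p=\pi^{-1}\arccos(g\cdot g'/K)+o(1)$, uniformly in $g,g'$. With $u=u(g,g')$ and $p_0=\pi^{-1}\arccos(1-u)$, this gives
$$p_0-o(1)\le p\le\sqrt u+o(1),\qquad p_0\ge0.4\sqrt u,\qquad 1-p_0\le2^{-u}.\tag{4}$$
For the last inequality put $q=1-u$. It follows from
$$\tfrac2\pi\arcsin q\le\tfrac2\pi q+(1-\tfrac2\pi)q^3\le q\ln2+(1-\ln2)q^3\le2^q-1 .$$
Here both outer functions have power series with non-negative coefficients of sum one. The last step is Jensen's inequality for the nonlinear terms of $2^q-1$, whose mean exponent is $\ln2/(1-\ln2)<3$.

*Information densities.* We use threshold decoding over subsets of the support, as in [3]. Let $P_g(y|x)$ be the law of the measured output for couplings $g$ and input $x$. For $V\subseteq\operatorname{supp}g$, let $P_{g,V}(y|x)$ be its average over the entries $x_i$, $i\in V$. For a profile $y\in\{\pm1\}^M$ define
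$$i_V(g,y;X)=\sum_\mu\ln\frac{P_g(y^\mu|X^\mu)}{P_{g,V}(y^\mu|X^\mu)} .$$
For fixed $y$, the average of $e^{i_V}$ over the rows $X_i$, $i\in V$, equals one. Hence, whenever these rows are uniform given $y$ and the other rows involved,
$$P(i_V\ge t)\le e^{-t}.\tag{5}$$

If instead $y$ is generated from $g$, then $i_V$ has mean $MI_{|V|}$. Here $I_j$ is the mutual information between the output and $j$ of its inputs, given the other $K-j$. The summands are bounded and there are $2^K=e^{o(M)}$ subsets, so whp
$$i_V(g,y;X)\ge M(I_{|V|}-\xi)\quad\text{for all }V\subseteq\operatorname{supp}g.\tag{6}$$

Since the inputs are independent, $I_j-I_{j-1}$ is the information about one input contained in the output together with $K-j$ other inputs. Thus $I_j$ is concave in $j$, with $I_0=0$ and $I_K=C$. Pinsker's inequality bounds $I_j$ from below by $\rho_2^2$ times the probability that resampling $j$ inputs changes $\operatorname{sign}(g\cdot x)$. By (4),
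$$I_j\ge0.4\rho_2^2\sqrt{j/K}-o(1).\tag{7}$$

### 4.2 Absence of reconstruction

Both impossibility statements follow from an area argument of the kind used in [13, 14]. In this subsection $n$ is either $1$ or $L$. We let $J$ denote the first $n$ rows of the network, and $D=(D^1,\dots,D^M)$ the measured patterns of the regulators and of these $n$ targets.

**Lemma 1.** *Suppose that $I(J;D^1)\le n(\lambda_*+o(1))$ with $\lambda_*>0$. Suppose also that for every $\lambda<\lambda_*$ there are estimates $\hat J_a\in\mathcal J$, based on $D$, with $\sum_{a\le n}\mathbb E\,u(J_a,\hat J_a)=o(n)$. Then, for $\lambda>\lambda_*$, every estimator (every factorised one, if $n=1$) gives no reconstruction.*

*Proof.* The increments
$$\iota_m=I(J;D^{m+1}|D^1,\dots,D^m)=H(D^{m+1}|D^1,\dots,D^m)-H(D^1|J)$$
are non-increasing. Take $M'$ with $S/M'\to\lambda'<\lambda_*$. By the hypothesis and (2), $M'$ patterns leave $J$ with conditional entropy $o(nS)$. Therefore
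$$nS(1-o(1))=\sum_{m<M'}\iota_m\le M'\iota_0-(M'-M)(\iota_0-\iota_M).$$
Letting $\lambda'\uparrow\lambda_*$ gives $\iota_0-\iota_M=o(n)$.

A new measured pattern $(\tilde x,\tilde y)$ is uniformly distributed, because the rows of $J$ are independent and symmetric. Moreover $\tilde x$ is independent of $D$. Subadditivity of entropy, Pinsker's inequality and Bessel's inequality give
$$\iota_0-\iota_M\ge\sum_a[\ln2-H(\tilde y_a|\tilde x,D)]\ge\frac12\sum_a\mathbb E\big\|\mathbb E[\tilde y_a\tilde x|D]\big\|^2=\frac{(\rho_1\rho_2\omega)^2}{2}\sum_a\mathbb E\big\|\mathbb E[J_a|D]\big\|^2 .$$
By symmetry between the targets,
$$\mathbb E\big\|\mathbb E[J_a|D]\big\|^2=o(K)\quad\text{for every }\lambda>\lambda_*.\tag{8}$$

Now suppose that $PR\cdot RC\ge\gamma>0$ with probability at least $\gamma$, along a subsequence. On this event there are at most $LK/\gamma$ predictions, of which at least $\gamma LK$ are true. Delete the predictions for every target that has more than $2K/\gamma^2$ of them. At least $\gamma LK/2$ true ones remain on the event.

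Take $\delta M$ further patterns, where $\delta>0$ and $\lambda/(1+\delta)>\lambda_*$. Give each remaining prediction the sign of its empirical pair correlation in these patterns. A true link gets the right sign whp, since $M\omega^2\to\infty$. The resulting vectors satisfy $\|\hat J_a\|^2\le2K/\gamma^2$ and $\sum_{a\le L}\mathbb E[\hat J_a\cdot J_a]\ge(\gamma^2/2-o(1))LK$. They are factorised if the original estimator was. By Cauchy–Schwarz this contradicts (8). ∎

### 4.3 Gene-by-gene inference

*Proof of Theorem 1.* Define the information densities with $\tilde X$ as input, using the law of the measured output given the measured regulators. Then (5), (6) and the concavity of $I_j$ remain valid. Given $\tilde x$, the field $g\cdot x/\sqrt K$ is asymptotically normal with mean $\rho_1g\cdot\tilde x/\sqrt K$ and variance $1-\rho_1^2$. So in this setting $I_K\to\lambda_{\rm fact}$, and $I_j\ge(j/K)I_K$.

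Let $\lambda<\lambda_{\rm fact}$. Select any $g$ that satisfies (6) for $\tilde Y_a$; whp $J_a$ is one. At most $e^{(\lambda j/K+o(1))M}$ candidates have $j$ indices outside $\operatorname{supp}J_a$. By (5), each satisfies (6) with probability at most $e^{-M(I_j-\xi)}$. Hence whp the selected $g$ has only $o(K)$ wrong indices. Replace its signs by those of the empirical pair correlations, which whp are right for all but $o(K)$ true links. This gives almost complete reconstruction.

Since $I(J_a;\tilde X^1,\tilde Y_a^1)=I_K$, Lemma 1 gives the second statement. ∎

### 4.4 Characterising the competing explanations

We return to the information densities of Section 4.1. Until the end of Section 4.6 we assume $C/2\le\lambda<C$ and put $\Delta=C-\lambda$. The constants in Lemmas 2–5 do not depend on $\lambda$ or $r$.

Fix small constants $b,\tau>0$ and put $k=\lceil\tau K\rceil$. We call $g\in\mathcal J$ a *regular explanation* of a profile $y$, with respect to $(X,\tilde X)$, if:

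- **(R1)** $d(y,F_X(g))\le\varepsilon_2+\xi$.
- **(R2)** Condition (6) holds.
- **(R3)** For all $f\in\mathcal J$, with $u=u(g,f)$, we have $b\sqrt u-\xi\le d(F_X(g),F_X(f))\le6\sqrt u+\xi$.
- **(R4)** For all $v\in\mathcal J_k$ and all $f\in\mathcal J$ with $u(g,f)\le16\tau/b^2$,
$$\langle v\tilde X,F_X(g)-F_X(f)\rangle\le M\big(\rho_1\omega\,v\cdot(g-f)+\tau^{0.6}\sqrt k\big).$$

The last two conditions are variants of the stable embedding [15] and approximate invertibility [16] properties of one-bit compressed sensing.

**Lemma 2.** *There are $b,\tau_0>0$, depending only on $\varepsilon_2$, such that for fixed $\tau\le\tau_0$ the vector $J_a$ is whp a regular explanation of $\tilde Y_a$.*

*Proof.* (R1) is the law of large numbers, and (R2) was shown above. We will repeatedly use the Chernoff bound
$$P(\mathrm{Bin}(n,p)\ge m)\le2^{-m}\qquad(m\ge6np).\tag{9}$$
Together with (2) and (4), it gives the upper bound in (R3).

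For the lower bound put $\ell=-\ln(1-p_0)$, so that $\ell\ge\max(p_0,u\ln2)$ by (4). For any $s>0$, exponential Markov and (2) bound the expected number of violating $f$ at distance $u$ by $e^{M(\phi+o(1))}$, where
$$\phi=\lambda u+sb\sqrt u+\ln(1-p_0+p_0e^{-s})\le-\ell\Big(1-\frac C{\ln2}-2.5\,sb-2e^{-s}\Big).$$
Since $C<\ln2$, the bracket is positive if we take $s$ large and then $b$ small. Only $u\ge(\xi/b)^2$ matters, so (R3) follows.

For (R4), a pattern contributes $\sqrt k\,\zeta$ to the left side, where
$$\zeta=k^{-1/2}(v\cdot\tilde x)\,[\operatorname{sign}(g\cdot x)-\operatorname{sign}(f\cdot x)],\qquad \sqrt k\,\mathbb E\zeta=\rho_1\omega\,v\cdot(g-f).$$
The factor $k^{-1/2}v\cdot\tilde x$ is sub-Gaussian, and the bracket is non-zero with probability $O(\sqrt\tau)$. Cauchy–Schwarz gives $\mathbb E[\zeta^2e^{|\zeta|}]=O(\tau^{1/4})$. Thus $\ln\mathbb Ee^{t\zeta}\le t\,\mathbb E\zeta+O(t^2\tau^{1/4})$ for $0\le t\le1$.

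With $t=\tau^{3/8}$, a given pair $(v,f)$ violates (R4) with probability at most $e^{-M(\tau^{0.975}-O(\tau))}$. By (2) there are $e^{O(\tau)M}$ pairs. ∎

Three lemmas now describe how a competing matrix can explain a target. The first says that an explanation by a different noise-free profile pays the full price $\Delta$, however the true profile is placed.

**Lemma 3.** *For each $d_0\in(0,1)$ there is $\Delta_0>0$ with the following property. If $\Delta\le\Delta_0$ and $\delta>0$ is fixed, then whp $X$ is such that, for every $z\in\{\pm1\}^M$,*
$$P_y\big(\exists g:\ \text{(R1), (R2) hold and }d(F_X(g),z)>d_0\big)\le e^{-(\Delta-\delta)M}.$$
*Here $y$ is obtained from $z$ by independent flips of probability $\varepsilon_2$.*

*Proof.* Put $\gamma=\rho_2^2d_0^2$. Choose $0<u_1\le\gamma$ so small that
$$\Delta_0=\min\{\gamma/2,\ 0.3\rho_2^2\sqrt{u_1}-u_1\}>0 .$$
By (7) and concavity, for large $N$,
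$$I_j-\lambda j/K\ge\Delta\qquad(u_1K\le j\le K).\tag{10}$$

Fix an integer $n>2/\delta$. A *chain* for profiles $y_1,\dots,y_n$ is a sequence $g_1,\dots,g_n$ in which each $g_l$ satisfies (R2) for $y_l$ and has at least $u_1K$ indices not used by its predecessors.

For fixed profiles, reveal the rows of $X$ in the order in which a sequence uses them. Given its predecessors, there are at most $3^{nK}e^{(\lambda j/K+o(1))M}$ choices of $g_l$ with $j$ new indices. By (5), each satisfies (R2) with conditional probability at most $e^{-M(I_j-\xi)}$. By (10), a chain exists with probability at most $e^{-n(\Delta-o(1))M}$.

Let $Q_z(X)$ be the probability that $n$ independent noisy copies of $z$ have a chain. Markov's inequality and a union bound show that whp
$$Q_z(X)\le4^Me^{-n(\Delta-o(1))M}\quad\text{for all }z.\tag{11}$$

Suppose that some $z$ violates the lemma, and build a chain step by step. At each step, at most $e^{(\gamma+o(1))M}$ candidates have fewer than $u_1K$ new indices. By Hoeffding's inequality, a candidate with $d(F_X(g),z)>d_0$ satisfies (R1) with probability at most $e^{-(2\gamma-o(1))M}$. These candidates therefore account for probability $o(e^{-\Delta M})$.

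Hence each step succeeds with probability at least $\frac12e^{-(\Delta-\delta)M}$. So $Q_z(X)\ge2^{-n}e^{-n(\Delta-\delta)M}$, which contradicts (11). ∎

The next two proofs compare coupling vectors that share part of their support, as in direct-product testing [17]. Call a subset of a family of tuples *negligible* if its density is at most $e^{-\gamma M}$, where $\gamma>0$ depends only on constants already fixed. If an event has exponentially small probability for each tuple, uniformly, then whp it occurs only for a negligible set of tuples, by Markov's inequality.

The second lemma says that nearly the same profile forces nearly the same links. The reason is that the difference of two neighbouring coupling vectors is sparse enough to be detected through the noisy matrix $\tilde X$, even when neither vector is.

**Lemma 4.** *For each $\beta\in(0,1)$ there are $\tau\le\tau_0$ and $d_0,\eta>0$ such that whp $(X,\tilde X)$ has the following property. For any sign matrix $X'$, consider those $g\in\mathcal J$ for which some $g'$ satisfies (R3), (R4) with respect to $(X',\tilde X)$ and*
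$$d(F_X(g),F_{X'}(g'))\le d_0,\qquad u(g,g')>\beta .$$
*These $g$ have density at most $e^{-\eta M}$ in $\mathcal J$.*

*Proof.* Let $\sigma$ be their density, and take $\tau<\beta$. For each such $g$ fix $g'$, and write $g=c+v$, where $v$ consists of $k$ signed links of $g$ that $g'$ does not have. Then $v\cdot g'\le0$. Call $(c,v)$ a *marked* pair.

Consider all triples $(c,v_1,v_2)$ with $c\in\mathcal J_{K-k}$ and with $v_1,v_2\in\mathcal J_k$ supported outside $\operatorname{supp}c$. Put $g_j=c+v_j$. By Cauchy–Schwarz, the triples in which both pairs $(c,v_j)$ are marked have density at least $\sigma^24^{-K}$.

By (3), $v_1$ shares more than $k/10$ indices with $v_2$ only for a negligible set of triples. The same holds with $g_2'$ in place of $v_2$, since $g_2'$ is determined by the marked pair $(c,v_2)$. By (4) and Bernstein's inequality, whp we also have, outside a negligible set,
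$$\|v_1\tilde X\|^2\le4kM,\qquad d(F_X(g_1),F_X(g_2))\le2\sqrt\tau,$$
$$\langle v_1\tilde X,F_X(g_1)-F_X(g_2)\rangle\ge0.8\,M\rho_1\omega k .$$

Suppose that a triple with both pairs marked lies outside these sets. If $2d_0\le\sqrt\tau$, then $d(F_{X'}(g_1'),F_{X'}(g_2'))\le3\sqrt\tau$. So (R3) gives $u(g_1',g_2')\le16\tau/b^2$, and (R4) gives
$$\langle v_1\tilde X,F_{X'}(g_1')-F_{X'}(g_2')\rangle\le M\big(0.1\,\rho_1\omega k+\tau^{0.6}\sqrt k\big).$$
By Cauchy–Schwarz, the last two scalar products differ by at most $8M\sqrt{kd_0}$. Hence
$$0.7\rho_1\omega\sqrt k\le\tau^{0.6}+8\sqrt{d_0}.$$
Since $\omega\sqrt k\to\sqrt{2\tau/\pi}$, this is false if we take $\tau$ small and then $d_0$ small. Thus $\sigma^24^{-K}\le e^{-\gamma M}$, and $\eta=\gamma/3$ will do. ∎

The third lemma says that the same links and nearly the same profile force nearly the same regulator activities.

**Lemma 5.** *For each $\kappa\in(0,1)$ there are $d_1,\eta>0$ and a set $\mathcal X$ of matrices, containing $X$ whp, with the following property. For any $X,X'\in\mathcal X$, the vectors $g\in\mathcal J$ with*
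$$d(F_X(g),F_{X'}(g))\le d_1,\qquad\frac1K\sum_{i\in\operatorname{supp}g}d(X_i,X_i')\ge\kappa$$
*have density at most $e^{-\eta M}$.*

*Proof.* Put $t=\sqrt\kappa/6$, $m=\lceil tK\rceil$, $s=\kappa t/48$, $n=\lceil t^{-3}\rceil$ and $d_1=t^3$. We define $\mathcal X$ by three properties, each of which holds whp.

(a) *Every ternary $v$ with at most $K$ links satisfies $\|vX\|\le3\sqrt{KM}$.* This follows from $\mathbb Ee^{(v\cdot x)^2/4K}\le\sqrt2$ and (2).

(b) *For every unit vector $w$ and every $j\le K$, the set of $v\in\mathcal J_j$ with $\langle vX,w\rangle\ge s\sqrt{KM}$ is negligible.* Fix an integer $q>4/s^2$. By (3) and Bernstein's inequality, all but a negligible set of $q$-tuples satisfy $\|\sum_lv_l\|^2\le2qK$ and $\|\sum_lv_lX\|^2\le4qKM$. A tuple taken from the set in question has $\|\sum_lv_lX\|^2\ge q^2s^2KM>4qKM$. So the $q$-th power of the density of this set is exponentially small, uniformly in $w$.

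(c) *Consider tuples $(c,v_1,\dots,v_n)$ with $c\in\mathcal J_m$ and with each $v_l\in\mathcal J_{K-m}$ supported outside $\operatorname{supp}c$. All but a negligible set satisfy*
$$\Big\|\frac1n\sum_lF_X(c+v_l)-\omega\,cX\Big\|^2\le5t^3M.$$
By (3) we may assume that any two of the $v_l$ share at most $t^3K$ indices. The expected contribution of one pattern is then at most
$$\tfrac1n+\tfrac2\pi\arcsin(t+t^3)-\omega^2m+o(1)\le4t^3,$$
and Bernstein's inequality applies.

Now let $X,X'\in\mathcal X$ and $E=X-X'$. We claim that all but a negligible set of $c\in\mathcal J_m$ satisfy
$$\|cE\|^2\ge\sum_{i\in\operatorname{supp}c}\|E_i\|^2-\kappa mM.\tag{12}$$
We use the usual decoupling identity: the off-diagonal part of $\|cE\|^2$ is four times the average of $\langle c'E,c''E\rangle$ over the $2^m$ ways of splitting the links as $c=c'+c''$. If (12) fails, some splitting has $|\langle c'E,c''E\rangle|\ge\kappa tKM/4$.

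Put $w=c''E/\|c''E\|$. By (a), one of $|\langle c'X,w\rangle|$ and $|\langle c'X',w\rangle|$ is then at least $s\sqrt{KM}$. For each $c''$, property (b) confines $c'$ to a negligible set. Since $|\mathcal J_j||\mathcal J_{m-j}|\le4^m|\mathcal J_m|$, the claim follows.

Let $\sigma$ be the density in the lemma. For each $g$ counted there, mark the pair $(c,g-c)$, where $c$ consists of the $m$ links with the largest $d(X_i,X_i')$. By Jensen's inequality, the tuples in (c) with all $n$ pairs marked have density at least $(\sigma2^{-K})^n$.

If one of them avoided all the negligible sets, (12) would give $\|cE\|^2\ge3\kappa tKM$. On the other hand, (c) for both matrices would give $\omega\|cE\|\le7\sqrt{t^3M}$, and so
$$\|cE\|^2\le80t^3KM<3\kappa tKM .$$
Hence $(\sigma2^{-K})^n$ is exponentially small. ∎

### 4.5 Distant solutions

We fix the constants in the following order.

1. Section 4.6 supplies $b_1$, $\kappa_0$ and $r_1$, which depend only on $\varepsilon_1,\varepsilon_2$.
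2. Lemma 5, with $\kappa=\kappa_0/2$, supplies $d_1$.
3. We choose $\beta\le b_1^2$ with $6\sqrt\beta\le d_1/3$.
4. Lemma 4 supplies $\tau$ and $d_0$, and we may decrease $d_0$ so that $d_0\le d_1/3$. Let $\eta$ be the smaller of the exponents in Lemmas 4 and 5.
5. Lemma 3 supplies $\Delta_0$. We choose $r_0\ge r_1$ with $2h_1/r_0\le\min(\Delta_0,\eta,C/2)$.

Let $r\ge r_0$, and assume for now that
$$h_1<r\Delta\le2h_1.\tag{13}$$
Choose $\delta>0$ such that $\Delta'=\Delta-\delta$ satisfies $r\Delta'>h_1$.

Let $(J',X')$ be the posterior sample. The tuples $(J',X',\tilde X,\tilde Y)$ and $(J,X,\tilde X,\tilde Y)$ have the same law. So whp $d(X',\tilde X)\le\varepsilon_1+\xi$, and $X'$ is *good*, meaning that it lies in $\mathcal X$ and has the property of Lemma 3. Also, whp all but $o(L)$ of the $J_a'$ are regular explanations of $\tilde Y_a$ with respect to $(X',\tilde X)$.

Condition on $(X,\tilde X)$, with $X\in\mathcal X$ and with the property of Lemma 4. For a fixed good matrix $W$, call target $a$ *exceptional* if $\tilde Y_a$ has a regular explanation $g'$ with respect to $(W,\tilde X)$ for which at least one of the following holds:
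$$d(F_X(J_a),F_W(g'))>d_0,\qquad u(J_a,g')>\beta,\qquad\frac1K\sum_{i\in\operatorname{supp}J_a}d(X_i,W_i)\ge\frac{\kappa_0}2.\tag{14}$$

The first case has probability at most $e^{-\Delta'M}$, by Lemma 3 for $W$ with $z=F_X(J_a)$. The second case without the first has probability at most $e^{-\eta M}$, by Lemma 4. If neither holds, (R3) gives
$$d(F_X(J_a),F_W(J_a))\le d_0+6\sqrt\beta+\xi\le d_1 .$$
So the third case alone has probability at most $e^{-\eta M}$, by Lemma 5.

The targets are conditionally independent, and therefore
$$P(\text{at least }pL\text{ targets are exceptional for }W)\le2^L\big(3e^{-\Delta'M}\big)^{pL}.\tag{15}$$

At most $e^{(h_1+o(1))NM}$ matrices lie within $\varepsilon_1+\xi$ of $\tilde X$. Take a union bound over the good ones, with $h_1/(r\Delta')<p<1$. It shows that whp a positive fraction of the targets is not exceptional for $X'$. Hence the third inequality in (14) fails, with $W=X'$, for a positive fraction of the targets.

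On the other hand, whp $J$ has the following property: every $w\in[0,1]^N$ with mean above $\kappa_0$ has average at least $\kappa_0/2$ on $\operatorname{supp}J_a$, for all but $o(L)$ targets. Indeed, round $w$ down to multiples of $\kappa_0/4$, which leaves $e^{O(N)}$ vectors. For each of them, the targets fail independently with probability $O(1/K)$, by Chebyshev's inequality. Since $K\to\infty$, a union bound applies.

Taking $w_i=d(X_i,X_i')$, we conclude that
$$d(X,X')\le\kappa_0\quad\text{whp}.\tag{16}$$

Next fix $\kappa\le\kappa_0$, and apply (15) with $p=h(\kappa)/h_1$ to the at most $e^{NMh(\kappa)}$ good matrices within $\kappa$ of $X$. We find that whp
$$d(X,X')\le\kappa\quad\Longrightarrow\quad\#\{a:u(J_a,J_a')>\beta\}\le\big(h(\kappa)/h_1+o(1)\big)L.\tag{17}$$

### 4.6 Nearby solutions

To improve (16) to $d(X,X')\to0$, we show that a nearby solution is almost determined by a small block of its patterns. There are then too few such solutions for any of them to fit the noise in $\tilde X$.

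We need four properties, each of which holds whp. Fix $s\in(0,1)$ and an integer $1/\theta$. Divide the patterns into $1/\theta$ blocks whose sizes differ by at most one, and write $d_B$ for the distance on a block $B$.

- **(P1)** For all but $\xi L$ targets and for every block, $d_B(\tilde Y_a,F_X(J_a))\le\varepsilon_2+\xi$, and
$$d_B(\tilde Y_a,F_X(g))\ge\varepsilon_2+b_1\sqrt{u(J_a,g)}-\xi\quad\text{whenever }\sqrt{u(J_a,g)}\le b_1\theta .$$
- **(P2)** For every pattern, $d(\tilde Y^\mu,\operatorname{sign}JX^\mu)\le\varepsilon_2+\xi$, and
$$d(\tilde Y^\mu,\operatorname{sign}Jx)\ge\varepsilon_2+b_1\sqrt{d(x,X^\mu)}-\xi\quad\text{for all }x\in\{\pm1\}^N.$$
- **(P3)** All but $\xi L$ targets have $|J_a\cdot X^\mu|\le s\sqrt K$ in at most $sM$ patterns.
- **(P4)** For every $t$ and every $e\in\{0,\pm2\}^N$ with $tN$ non-zero entries,
$$\#\{a:|J_a\cdot e|>s\sqrt K\}\le24Lt/s^2+2N(h(t)+t)+\sqrt N .$$

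To prove the first two, compare two predictions of $n$ independent measured bits. The first is the noise-free value, and the second differs from it with probability $p$, independently of the noise. By Bernstein's inequality, the error rate of the second exceeds that of the first by at least $\rho_2p/2-\xi/2$, except with probability $e^{-\gamma_1n(p+\xi)}$. Here $\gamma_1\in(0,1)$ depends only on $\varepsilon_2$. Put
$$b_1=\min(\rho_2/5,\ \gamma_1/3),\qquad r_1=4/\gamma_1 .$$

For (P1), take $n\sim\theta M$ and use (4). The union bound (2) succeeds because $\lambda u\le\gamma_1\theta\sqrt u/3$.

Property (P2) is an annealed bound in the manner of Gardner and Derrida [18]. Take $n=L$ and use the randomness of $J$. If $d(x,X^\mu)=t$, then $p=\frac2\pi\arcsin\sqrt t+o(1)$, and there are at most $e^{Nh(t)}\le e^{2N\sqrt t}$ such $x$. The union bound succeeds for $r\ge r_1$.

Property (P3) follows from the central limit theorem and the law of large numbers. Property (P4) follows from $\mathbb E(J_a\cdot e)^2=4tK$, Chebyshev's inequality and (9).

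**Lemma 6.** *Assume (13). If $\kappa_0=\kappa_0(\varepsilon_1,\varepsilon_2)$ is small enough, then for each fixed $\kappa\le\kappa_0$ the event $\kappa/2<d(X,X')\le\kappa$ has probability tending to zero.*

*Proof.* Put $s=\kappa^{1/8}$ and $p=\kappa^{0.6}$. Every smallness condition on $\kappa$ below involves only $\varepsilon_1,\varepsilon_2$, and these conditions define $\kappa_0$. We work on the event $d(X,X')\le\kappa$.

*Step 1: most coupling vectors are close.* Apply (P4) to the columns of $X-X'$ and use the concavity of $h$. At most a fraction $30h(\kappa)/s^2$ of the pairs $(a,\mu)$ has $|J_a\cdot(X^\mu-X'^\mu)|>s\sqrt K$. By Markov's inequality and (P3), all but a fraction $30h(\kappa)/s^3+o(1)$ of the targets satisfy
$$d(F_X(J_a),F_{X'}(J_a))\le2s,\qquad d(\tilde Y_a,F_{X'}(J_a))\le\varepsilon_2+2s+\xi .$$
Discard also the targets counted in (17). The others have $u(J_a,J_a')\le b_1^2$, so we may use (P1) for $(J',X')$ with $\theta=1$. For small $\kappa$ this gives, whp,
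$$\sqrt{u(J_a,J_a')}\le3s/b_1\quad\text{for all but }pL\text{ targets}.\tag{18}$$

*Step 2: there are few nearby solutions.* Take $1/\theta=\lfloor b_1^2/(6s)\rfloor$. Call a pair $(J',X')$ *admissible* if

- $d(X,X')\le\kappa$ and (18) holds;
- it satisfies (P1) and (P2) with the observed $\tilde Y$;
- all but $\xi L$ of its coupling vectors satisfy (R3) with respect to $X'$.

On our event, the posterior sample is whp admissible. The definition does not involve $\tilde X$.

Label each admissible pair by a block $B$ with $d_B(X,X')\le\kappa$, together with the restriction of $X'$ to $B$. The number of labels is at most
$$\exp\big((\theta h(\kappa)+o(1))NM\big).\tag{19}$$

Let $(J',X')$ and $(J'',X'')$ have the same label. For all but $2pL$ targets, $\sqrt{u(J_a',J_a'')}\le6s/b_1\le b_1\theta$. On the block $B$ we have $F_{X'}(J_a'')=F_{X''}(J_a'')$. So (P1) for the two pairs gives $b_1\sqrt{u(J_a',J_a'')}\le2\xi$, and (R3) then gives
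$$d(F_{X''}(J_a'),F_{X''}(J_a''))=O(\xi),$$
for all but $(2p+O(\xi))L$ targets.

In pattern $\mu$, the vectors $\operatorname{sign}J'X''^\mu$ and $\operatorname{sign}J''X''^\mu$ are therefore at distance at most $2p+e_\mu$, where the numbers $e_\mu\in[0,1]$ have mean $O(\xi)$. By (P2) for the two pairs,
$$b_1\sqrt{d(X'^\mu,X''^\mu)}\le2p+e_\mu+2\xi .$$
Squaring and averaging gives, for small $\kappa$,
$$d(X',X'')\le4\kappa^{1.2}/b_1^2+o(1)\le\kappa^{1.1}.$$

*Step 3: none of them fits $\tilde X$.* Choose one representative $X''$ for each label, as a function of $(J,X,\tilde Y)$. The flips in $\tilde X$ are independent of these choices.

Suppose that the posterior sample has $d(X,X')>\kappa/2$. Whp both $X$ and $X'$ are at distance $\varepsilon_1+o(1)$ from $\tilde X$. For small $\kappa$, the representative of the sample's label then satisfies
$$d(X,X'')\ge\kappa/3,\qquad d(X'',\tilde X)-d(X,\tilde X)\le\kappa^{1.1}+o(1)\le\tfrac12\rho_1\,d(X,X'').$$
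For a fixed $X''$, the difference of distances has mean $\rho_1d(X,X'')$. By Hoeffding's inequality, the event has probability at most $e^{-\rho_1^2\kappa NM/24}$. Since $\theta h(\kappa)=O(\kappa^{9/8}\ln(1/\kappa))$, the union bound over the labels (19) tends to zero for small $\kappa$. ∎

### 4.7 The performance of the two strategies

*Proof of Theorem 2.* Assume first (13). By (16) and Lemma 6, applied at $\kappa_0,\kappa_0/2,\kappa_0/4,\dots$, we have $d(X,X')\to0$ in probability. So (18) holds whp for every fixed $\kappa\le\kappa_0$, and $\mathbb E\,u(J_a,J_a')\to0$.

Equivalently, $\mathbb E[J_a\cdot J_a']/K\to1$. The overlap $\mathbb E[J_a\cdot J_a']=\mathbb E\|\mathbb E[J_a|\tilde X,\tilde Y]\|^2$ is non-decreasing in $M$. The conclusion therefore extends to all $\lambda<\lambda_{\rm joint}$, which proves (i).

For (ii), let $D^1$ be the first measured pattern, which is uniform on $\{\pm1\}^{N+L}$. We have
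$$H(D^1|J)=N\ln2+Nh_1+Lh(\varepsilon_2)-H(X^1|D^1,J).$$
By (P2), $J$ and $D^1$ whp determine $X^1$ up to $o(N)$ entries, so the last term is $o(N)$. Hence
$$I(J;D^1)=LC-Nh_1+o(N)=L(\lambda_{\rm joint}+o(1)),$$
and Lemma 1 applies with $n=L$. ∎

The two thresholds can now be compared. For $r\ge r_0$, the best factorised method needs asymptotically
$$\frac{\lambda_{\rm joint}}{\lambda_{\rm fact}}=\frac{C-h_1/r}{\lambda_{\rm fact}}$$
times as many patterns as the best method of any kind. Since $\lambda_{\rm fact}<C$, this ratio exceeds one for all large $r$.

As $r\to\infty$, the joint threshold tends to $C$, its value for regulators measured without error. For $\varepsilon_1=\varepsilon_2=0.1$ one has $C\approx0.368$ and $\lambda_{\rm fact}\approx0.155$, so the ratio approaches about $2.4$.

For $\varepsilon_1\to\frac12$, expansion of the formula gives $\lambda_{\rm fact}\sim\rho_1^2\rho_2^2/\pi$, whereas $C\ge\rho_2^2/2$. The limiting ratio is then at least $(1-o(1))\,\pi/(2\rho_1^2)$, which is unbounded.

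## 5. Conclusion and outlook

With noisy measurements, the factorisation over target genes has a cost that no improvement of a single-target algorithm can remove. In the dilute limit (1), and for $r\ge r_0$, we have determined this cost exactly. A factorised method pays for the regulator noise anew at every target. Joint inference pays its entropy once and shares it among the targets.

The constant $r_0$ given by the proof is very large, and we have not optimised it. Some restriction on $r$ is necessary, because the formula for $\lambda_{\rm joint}$ falls below $\lambda_{\rm fact}$ when $r<h_1/(C-\lambda_{\rm fact})$. The threshold at small $r$ remains open, as do the cases of bounded $K$, unequal coupling strengths and correlated regulators.

We also have no efficient way of sampling the posterior. It would be useful to know how much of the gain is reached by message passing on couplings and activities together, along the lines of [6, 8].
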